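# Normalized Algorithmic Probability Predicts a Computably Random Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe proved that all sufficiently general computable predictions converge to a computable measure μ along every μ-computably random sequence. We show that this fails as badly as possible for algorithmic probability. For every atomless computable probability measure μ, we construct a μ-computably random sequence along which the normalized prediction of every optimal c.e. semi-measure converges to certainty in the correct bit. The p-th powers of the errors are summable for every p > 1. For a suitable optimal semi-measure, the same holds without normalization.

In particular, there is a sequence that all sufficiently general computable predictions take for fair coin tosses, but on which Solomonoff's normalized predictor makes finitely many mistakes and has finite total squared error. The exponent cannot be lowered to 1. For the fair coin, the unnormalized statement cannot be extended to partial computable randomness.

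**Keywords:** Algorithmic probability · Computable prediction · Computable randomness

## 1 Introduction

Can the same data look like pure noise to every sufficiently good program, and completely predictable to the ideal learner?

Miyabe [10] proposed to study, in place of Solomonoff's incomputable predictor [14], the properties shared by all *sufficiently general* computable predictions. These are the predictions that dominate some fixed computable measure. He proved that they converge to the true measure along every computably random sequence. We ask how much of this survives when the predictor is only computably enumerable.

Some failure is known. Hutter and Muchnik [4] found an optimal c.e. semi-measure whose predictions do not converge to the true measure along some Martin-Löf random sequence. Lattimore and Hutter [6] extended this to every universal mixture. These results give a discrepancy at infinitely many positions.

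The closest earlier examples are the computably random sequences of very low complexity due to Lathrop and Lutz [5]; see also Merkle [8]. On such sequences the errors of algorithmic probability tend to 0 on average. However, a complexity bound leaves room for infinitely many large errors, for instance wherever a new bit of advice enters the construction.

Our main result (Theorem 3.1) removes all but finitely many of these errors. For every atomless computable μ, there is a μ-computably random sequence on which the normalized errors tend to 0, and even belong to $\ell^p$ for every $p>1$. One sequence works for all optimal semi-measures. For the fair coin, the ideal prediction of the correct bit thus tends to 1, while every sufficiently general computable prediction of it tends to 1/2. Theorem 3.2 gives the same conclusion for the unnormalized prediction used in [10], with a suitable optimal semi-measure.

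Lattimore, Hutter and Gavane [7] proved that the normalized predictor learns all bits that are fixed by a computable rule. Bauwens and Kuznetsov [1] showed that the errors on those bits are in $\ell^p$ for $p>1$, but need not be in $\ell^1$. We find the same threshold in a different situation: in our fair-coin example, no total computable rule correctly fixes infinitely many bits. For later work on merging between computable measures, see [3].

Section 2 fixes notation. Section 3 constructs the example, and Sect. 4 proves two limits on improving it.

## 2 Preliminaries

### 2.1 Computable Randomness

For background, see [2,11]. We write λ for the empty string, $\preceq$ for the prefix relation, and $\prec$ for its strict version. Let $X_{\le n}=X_1\cdots X_n$ and $X_{<n}=X_{\le n-1}$. The point mass at $Y$ is $\mathbf 1_Y$. All measures are finite.

Let μ be a computable probability measure on $2^\omega$. Following Rute [13], $X$ is *μ-computably random* if $\mu(X_{\le n})>0$ for all $n$ and $\nu(X_{\le n})/\mu(X_{\le n})$ is bounded for every computable measure ν. We say that ξ *dominates* ν if $\nu\le C\xi$ on all strings, for some constant $C$. We write $\xi(k|\sigma)=\xi(\sigma k)/\xi(\sigma)$.

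**Theorem 2.1** ([10, Theorem 3.1]). *If a computable probability measure ξ dominates μ and X is μ-computably random, then $\xi(k|X_{<n})-\mu(k|X_{<n})\to0$ for $k=0,1$.*

Call a measure *rational* if it is a computable function from strings to positive rationals. Every computable measure is dominated by a rational one [2, Sect. 7.1]. We need the usual savings argument in the following form.

**Lemma 2.2.** *Suppose that $\mu(X_{\le n})>0$ for all n, and that $\liminf_n\nu(X_{\le n})/\mu(X_{\le n})<\infty$ for every rational measure ν. Then X is μ-computably random.*

*Proof.* Otherwise $\nu/\mu$ is unbounded along $X$ for some rational ν. Compute rationals $\tilde\mu(\sigma)$ with $\mu(\sigma)\le\tilde\mu(\sigma)\le\mu(\sigma)+2^{-|\sigma|}\nu(\sigma)$. Let $\nu^k$ agree with ν, except that above each minimal σ with $\nu(\sigma)>4^k\tilde\mu(\sigma)$ we put
$$\nu^k(\sigma\rho)=4^k\mu(\sigma\rho)+(\nu(\sigma)-4^k\mu(\sigma))2^{-|\rho|}.$$
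For every $k$, some such σ is a prefix of $X$. Hence the ratio of the computable measure $\sum_k2^{-k}\nu^k$ to μ tends to infinity along $X$. A rational measure dominating it contradicts the hypothesis. □

### 2.2 Algorithmic Probability

A *semi-measure* is a nonnegative function on strings with $M(\lambda)\le1$ and $M(\sigma)\ge M(\sigma0)+M(\sigma1)$. It is *c.e.* if it is the limit of a nondecreasing computable sequence of rational-valued semi-measures $M_s$. A c.e. semi-measure is *optimal* if it dominates all others.

For a nonempty string σ, let σ′ be σ with its last bit flipped. The error of Solomonoff's *normalized* prediction at position $n$, and the odds against the correct bit, are
$$e_n(M,X)=\frac{M(X_{\le n}')}{M(X_{\le n})+M(X_{\le n}')},\qquad r_n(M,X)=\frac{M(X_{\le n}')}{M(X_{\le n})}.$$
Thus $e_n=r_n/(1+r_n)$. Replacing one optimal semi-measure by another changes $r_n$ by a bounded factor.

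### 2.3 Side Strings

For $\sigma\preceq\tau$, let
$$S(\sigma,\tau)=\{x':\sigma\prec x\preceq\tau\},\qquad M[\sigma,\tau]=\sum_{\rho\in S(\sigma,\tau)}M(\rho).$$
The *side strings* in $S(\sigma,\tau)$, together with τ, are pairwise incomparable extensions of σ. So every semi-measure satisfies
$$M(\sigma)\ge M(\tau)+M[\sigma,\tau].\tag{1}$$

## 3 Predicting a Computably Random Sequence

### 3.1 Prediction Results

**Theorem 3.1.** *Let μ be an atomless computable probability measure, and let $h:\omega\to\omega$ be computable, nondecreasing and unbounded. There is a μ-computably random X such that, for every optimal c.e. semi-measure M,*
$$\sum_n e_n(M,X)^p<\infty\quad\text{for all }p>1,$$
*and $\sum_{n\le m}e_n(M,X)\le h(m)$ for all sufficiently large m.*

**Theorem 3.2.** *The sequence X in Theorem 3.1 can be chosen so that some optimal c.e. semi-measure $M^*$ satisfies*
$$\sum_n\bigl(1-M^*(X_n|X_{<n})\bigr)^p<\infty\quad\text{for all }p>1.$$

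**Corollary 3.3.** *There is a sequence X with the following properties.*

1. *For every optimal M, guessing the bit with the larger M-value makes finitely many mistakes on X, and $\sum_ne_n(M,X)^2<\infty$.*
2. *Every computable probability measure ξ dominating the uniform measure satisfies $\xi(X_n|X_{<n})\to1/2$.*
3. *Every computable probability measure ξ that is positive on all strings satisfies*
$$\sum_{n\le m}(1-\xi(X_n|X_{<n}))^2\ge m/4-O(1).$$

*Proof.* Take μ uniform. Items 1 and 2 follow from Theorems 3.1 and 2.1. For item 3, put $b_n=\xi(X_n|X_{<n})-1/2$. The products $\prod_{n\le m}(1+b_n)$ are the values of a computable martingale along $X$, so they are bounded. Now use
$$(1/2-b)^2=1/4-(b-b^2)\ge1/4-\ln(1+b)\qquad(|b|\le1/2).\qquad\square$$

We build $X$ in blocks. We first try a block with a small part of the available weight. If $M$ invests too much in or beside it, we leave through a side string on which $M$ has invested almost nothing, and take the remaining weight with us. The mass left behind cannot be used against the new block, so $M$ cannot defeat all attempts.

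Two familiar ideas enter the proof. The accounting is in the spirit of the ample excess lemma of Miller and Yu [9]. Computable randomness comes from a time bound that dominates every computable function, as in Nies, Stephan and Terwijn [12].

### 3.2 Choosing the Blocks

Fix an optimal $M$ with approximations $M_s$. Put
$$J_n=2^n(n+2),\qquad K_n=2^{n+2}(n+2)!,\qquad \ell_0=0,\qquad\gamma_0=1.$$
Given $\ell_n$ and $\gamma_n$, search for $\ell_{n+1}>\ell_n$ such that $h(\ell_{n+1})\ge n+1$ and
$$\mu(\tau)<2^{-n-3-J_nK_n}\gamma_n\quad\text{whenever }|\tau|=\ell_{n+1}.$$
The search ends by compactness, since μ is atomless. Put $\gamma_{n+1}=2^{-n-3-\ell_{n+1}}\gamma_n$.

The construction opens *nodes* $v\in2^{<\omega}$. An opened node of length $n$ has a string $\sigma_v$ of length $\ell_n$, a rational weight $w(v)$, and positive *accounts* $d_e(v)$ for $e\in\omega$. They will satisfy
$$\mu(\sigma_v)\ge\gamma_n,\qquad\sum_ed_e(v)\le2-2^{-n}.\tag{2}$$
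Initially $\sigma_\lambda=\lambda$, $w(\lambda)=1$ and $d_e(\lambda)=2^{-e-1}$.

Let $(\nu_e)$ list the partial computable functions from strings to positive rationals. We describe how to *prepare* a node $v$ of length $n$ at stage $s$.

Call $e$ *active* if $e\le n$ and, on the strings of length at most $\ell_{n+1}$, the function $\nu_e$ converges within $s$ steps and is additive. For $\tau\succ\sigma_v$ of length $\ell_{n+1}$ with $\mu(\tau)>0$, put
$$d_e(v,\tau)=d_e(v)\,\frac{\nu_e(\tau)/\nu_e(\sigma_v)}{\mu(\tau)/\mu(\sigma_v)}$$
if $e$ is active, and $d_e(v,\tau)=d_e(v)$ otherwise. Call τ *admissible* if
$$\mu(\tau)>\gamma_{n+1}\quad\text{and}\quad\sum_ed_e(v,\tau)<2-2^{-n-1}.$$
This is a c.e. condition, since the accounts are computable reals and those with $e>n$ still have their initial values.

Conditioned on $\sigma_v$, the μ-expectation of $\sum_ed_e(v,\tau)$ is at most $2-2^{-n}$. By Markov's inequality, the second condition holds with conditional probability at least $2^{-n-2}$. The first fails with conditional probability at most $2^{-n-3}$. Thus the admissible strings have total measure at least $2^{-n-3}\gamma_n$, and we can find $2^{J_nK_n}$ of them.

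Walk through the finite tree formed by these strings, always taking a child with at least half of the remaining leaves above it. We reach an admissible τ after at least $J_nK_n$ branchings. Each branching gives a side string with a known admissible extension. Call such a side string an *exit*.

Cut τ into segments
$$\sigma_v=\tau_{v,J_n+1}\prec\tau_{v,J_n}\prec\cdots\prec\tau_{v,2^n}=\tau$$
so that each $S(\tau_{v,j+1},\tau_{v,j})$ contains at least $K_n$ exits, called the exits of segment $j$. Here, for $2^n\le j\le J_n$, *segment $j$* consists of the strings $x$ with $\tau_{v,j+1}\prec x\preceq\tau_{v,j}$. Its *height* is
$$a_{v,j}=j\,w(v)/J_n.$$
This completes the preparation.

The children of a prepared node are opened as follows.

- To *open $v0$*, put $\sigma_{v0}=\tau_{v,2^n}$ and $w(v0)=a_{v,2^n}=w(v)/(n+2)$.
- To *open $v1$ from segment $j$* at stage $t$, choose an exit ρ of that segment with $M_t(\rho)\le1/K_n$. One exists because the exits are incomparable. Let $\sigma_{v1}$ be its admissible extension. Put $a(v)=a_{v,j}$ and $w(v1)=w(v)-a(v)$.

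In both cases put $d_e(vk)=d_e(v,\sigma_{vk})$. Admissibility preserves (2).

### 3.3 The Construction

For opened nodes, define
$$q_s(v0)=M_s[\sigma_v,\sigma_{v0}],\qquad q_s(v1)=\max\{0,\ M_s[\sigma_v,\sigma_{v1}]-2a(v)\},$$
$$Q_s(v)=\sum_{\lambda\prec u\preceq v}\frac{q_s(u)}{w(u)}.$$
These rationals are nondecreasing in $s$. We omit $s$ to denote their limits.

Let $z_0=\lambda$. At stage $s$, prepare the current node $z_s$. Then look for the shortest $v\preceq z_s$ satisfying one of the following conditions.

- **(A)** $Q_s(v)>2$ or $M_s(\sigma_v)>2w(v)$.
- **(B)** $v0\preceq z_s$, and $M_s(\tau_{v,j})>4a_{v,j}$ for some segment $j$ of $v$.

If there is no such $v$, open $z_s0$. If $v$ satisfies (A), write $v=u01^k$ and open $u1$ from segment $2^{|u|}$; if $v$ contains no 0, the construction stops. If $v$ satisfies only (B), open $v1$ from a segment $j$ witnessing (B). The opened node is $z_{s+1}$.

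When we act by (B), we have $4a_{v,j}<M_s(\sigma_v)\le2w(v)$. Hence, whenever $v1$ is opened and $|v|=n$,
$$\frac{w(v)}{n+2}\le a(v)\le\frac{w(v)}2.$$
By induction, every opened node of length $n$ satisfies
$$\frac1{(n+1)!}\le w(v)\le\frac1{n+1}.\tag{3}$$
In particular, $1/K_n\le2^{-n-2}a(v)$.

Suppose that $v1$ is opened at stage $t$ through the exit ρ of segment $j$. The set $S(\sigma_v,\sigma_{v1})$ contains ρ′ and all members of $S(\sigma_v,\tau_{v,j})$ shorter than ρ. Applying (1) to $\rho'\preceq\tau_{v,j}$ gives
$$M_t[\sigma_v,\sigma_{v1}]\ge M_t(\tau_{v,j})+M_t[\sigma_v,\tau_{v,j}]-2^{-n-2}a(v).\tag{4}$$

**Lemma 3.4.** *The construction never stops.*

*Proof.* Say that $v$ is *finished* at stage $s$ if the node selected at that stage satisfies (A) and has the form $v1^k$ with $k\ge0$. Put $c_n=2-2^{-n-1}$. We claim that, if $v$ is finished at $s$ and $|v|=n$, then
$$M_s(\sigma_v)\ge(c_n-Q_s(v))\,w(v).\tag{5}$$
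We use induction on $s$, and for fixed $s$ on $k$. For $k=0$, (5) follows from (A).

Let $k>0$. Then $v1$ was opened at some stage $t<s$, from some segment $j$. We have
$$M_t(\tau_{v,j})+M_t[\sigma_v,\tau_{v,j}]\ge(c_{n+1}-Q_t(v))\,a(v).$$
Indeed, if $v1$ was opened by (B), the first term exceeds $4a(v)$. If it was opened by (A), then $v0$ was finished at $t$, and the inequality is (5) for $v0$.

By (4) and monotonicity in the stage, $M_s[\sigma_v,\sigma_{v1}]\ge(c_n-Q_s(v))a(v)$. Since $c_n<2$, it follows that
$$M_s[\sigma_v,\sigma_{v1}]-q_s(v1)=\min\{M_s[\sigma_v,\sigma_{v1}],\,2a(v)\}\ge(c_n-Q_s(v))\,a(v).$$
The node $v1$ is also finished at $s$, so the induction hypothesis gives
$$M_s(\sigma_{v1})+q_s(v1)\ge(c_n-Q_s(v))\,w(v1).$$
Adding the last two inequalities and using (1) proves (5).

If the construction stopped at $s$, then λ would be finished at $s$. This would give $M_s(\lambda)\ge3/2$, which is impossible. □

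The nodes $z_s$ increase strictly in lexicographic order, where a string precedes its extensions. So no node is opened twice, and $|z_s|\to\infty$. The parent of $z_{s+1}$ is a prefix of $z_s$. Therefore $z_s$ converges to some $Z\in2^\omega$. Define
$$v_n=Z_{\le n},\qquad X=\bigcup_n\sigma_{v_n}.$$

Once the first $n+1$ bits of $z_s$ have settled, neither (A) nor (B) can hold at $v_n$. Passing to the limit, every $v\prec Z$ satisfies
$$Q(v)\le2,\qquad M(\sigma_v)\le2w(v),\tag{6}$$
and
$$M(\tau_{v,j})\le4a_{v,j}\quad\text{for every segment }j,\text{ if }v0\prec Z.\tag{7}$$

**Lemma 3.5.** *X is μ-computably random.*

*Proof.* Let $s(n)$ be the stage at which $v_n$ is prepared. This function is increasing. We first show that it eventually exceeds every computable function.

Otherwise $s(n)\le t(n)$ infinitely often, for some increasing computable $t$. Then $s(4^k)\le t(4^{k+1})$ for infinitely many $k$. Let $y_k=\sigma_v$, where $v$ is the last node of length $4^k$ prepared by stage $t(4^{k+1})$. Let $y_k=\lambda$ if there is none.

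No node of length $n$ is opened after $v_n$. So $y_k=\sigma_{v_{4^k}}$ for infinitely many $k$, and for these $k$ we have $M(y_k)\le2\cdot4^{-k}$ by (3) and (6). This contradicts the fact that $M$ dominates the computable measure $\sum_k2^{-k-1}\mathbf 1_{y_k0^\omega}$.

Now let $\nu_e$ be a rational measure. The time it needs on all strings of length at most $\ell_{n+1}$ is computable from $n$. Hence $e$ is active at $v_n$ for all large $n$. For these $n$, the account $d_e(v_n)$ is a fixed positive multiple of $\nu_e(\sigma_{v_n})/\mu(\sigma_{v_n})$. By (2), these ratios are bounded and μ is positive along $X$. Lemma 2.2 applies. □

### 3.4 Proof of Theorem 3.1

We first turn the weights into a c.e. semi-measure.

**Lemma 3.6.** *There is a c.e. semi-measure N with $N(\lambda)=1$ and the following values along X.*

1. *If $v0\prec Z$ and x is in segment j of v, then $N(x)=a_{v,j}$.*
2. *If $v1\prec Z$ and $\sigma_v\prec x\preceq\sigma_{v1}$, then $N(x)=w(v)$ if $x\preceq\sigma_{v0}$, and $N(x)=w(v1)$ otherwise.*

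*Proof.* Let $I(\lambda)=[0,1)$. If $I(v)=[\alpha,\alpha+w(v))$, put $I(v,j)=[\alpha,\alpha+a_{v,j})$. For opened children put
$$I(v0)=I(v,2^{|v|}),\qquad I(v1)=[\alpha+a(v),\ \alpha+w(v)).$$
Attach $I(v)$ to $\sigma_v$ and $I(v,j)$ to $\tau_{v,j}$. Let $N(x)$ be the Lebesgue measure of the union of the intervals attached to strings $y\succeq x$. This function is c.e.

To see that $N$ is a semi-measure, it suffices to check that the strings whose intervals contain a given point are comparable. The nodes $v$ with the point in $I(v)$ form a chain, since $I(v0)$ and $I(v1)$ are disjoint subsets of $I(v)$. The strings $\tau_{v,j}$ all lie between $\sigma_v$ and $\tau_{v,2^{|v|}}$, and the latter is $\sigma_{v0}$ if $v0$ is opened. If the point is in $I(v1)$ and $v1$ was opened from segment $j_0$, then the point is in $I(v,j)$ only for $j>j_0$. For these $j$ we have $\tau_{v,j}\preceq\sigma_{v1}$, as required.

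Distinct nodes of the same length have distinct strings. Thus all intervals attached to proper extensions of $\sigma_v$ come from $v$ or its descendants. In case 1, $v1$ is never opened, and the union defining $N(x)$ is $I(v,j)$. In case 2, it is $I(v,j_0)\cup I(v1)=I(v)$ before the exit, and $I(v1)$ from the exit on. □

Put $b_n=q(v_{n+1})/w(v_{n+1})$. By (6), $\sum_nb_n\le2$. Fix $n$ and write $v=v_n$.

Suppose that $v_{n+1}=v1$. If this node was opened by (A), then $a(v)/w(v1)=1/(n+1)$. If it was opened by (B), then (4) gives $M[\sigma_v,\sigma_{v1}]\ge3a(v)$, so $q(v1)\ge a(v)$. In either case,
$$\frac{a(v)}{w(v1)}\le b_n+\frac1{n+1}.\tag{8}$$
Since $M[\sigma_v,\sigma_{v1}]\le q(v1)+2a(v)$, we obtain
$$\frac{M[\sigma_{v_n},\sigma_{v_{n+1}}]}{w(v_{n+1})}\le3b_n+\frac2{n+1}.$$
This also holds if $v_{n+1}=v0$, because the left side is then $b_n$.

Choose $C$ with $N\le CM$. For $\ell_n<i\le\ell_{n+1}$ we have $N(X_{\le i})\ge w(v_{n+1})$. Hence
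$$\sum_{\ell_n<i\le\ell_{n+1}}r_i(M,X)\le C\Bigl(3b_n+\frac2{n+1}\Bigr).\tag{9}$$
With a different constant, (9) holds for every optimal semi-measure.

The right side of (9) is in $\ell^p$ for every $p>1$. So are the sequences $(r_i)$ and $(e_i)$, because a sum of $p$-th powers is at most the $p$-th power of the sum. Finally, if $\ell_n<m\le\ell_{n+1}$, then (9) gives $\sum_{i\le m}e_i=O(\log(n+2))$, whereas $h(m)\ge n$. Together with Lemma 3.5, this proves the theorem. □

### 3.5 Proof of Theorem 3.2

We use two more properties of $N$. First,
$$M(x)\le8N(x)\quad\text{for all }x\prec X.\tag{10}$$
This is clear for $x=\lambda$. Let $\sigma_v\prec x\preceq\sigma_{vk}$ with $vk\prec Z$. If $k=0$ and $x$ is in a segment $j<J_{|v|}$, then (7) gives
$$M(x)\le M(\tau_{v,j+1})\le4a_{v,j+1}\le8N(x).$$
In all other cases $N(x)\ge w(v)/2$, and (6) gives $M(x)\le2w(v)$.

Second, the relative drops
$$g_i=\frac{N(X_{<i})}{N(X_{\le i})}-1$$
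are in $\ell^p$ for every $p>1$. Indeed, consider the block $\ell_n<i\le\ell_{n+1}$. If $Z_{n+1}=1$, it contains one nonzero drop, which is bounded by (8). If $Z_{n+1}=0$, its nonzero drops are $1/j$ for $2^n\le j<J_n$. Their $p$-th powers sum to $O(2^{-n(p-1)})$.

Now define
$$L(x)=\sup_F\sum_{y\in F}\max\{8N(y),M(y)\},$$
where $F$ ranges over the finite prefix-free sets of strings $y\succeq x$. Then $L$ is c.e., $M\le L\le8N+M$, and
$$L(x)=\max\{8N(x),\ M(x),\ L(x0)+L(x1)\}.$$
Thus $M^*=L/9$ is an optimal c.e. semi-measure.

By (10), the term $M(x)$ can be omitted from this maximum when $x\prec X$. Since $L\ge8N$, we get
$$1-M^*(X_i|X_{<i})\le\frac{L(X_{<i})}{L(X_{\le i})}-1\le\max\{g_i,\ r_i(M^*,X)\}.$$
Both sequences on the right are in $\ell^p$ for every $p>1$. □

## 4 Limits of the Example

We first check that the range of exponents is the best possible.

**Proposition 4.1.** *Let μ be a computable probability measure, and let X be μ-computably random and not computable. Then $\sum_ne_n(M,X)=\infty$ for every optimal M.*

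If μ is atomless, no μ-computably random sequence is computable. Also $e_n(M,X)\le1-M(X_n|X_{<n})$. So $p=1$ is impossible in both Theorems 3.1 and 3.2. The proof uses the idea of a cost function [11, Sect. 5.3].

*Proof.* Suppose that the sum is finite. Then $\sum_{n>n_0}r_n(M,X)<1/3$ for some $n_0$. Put $\sigma_0=X_{\le n_0}$. Atoms of computable measures are computable, so $\mu(X_{\le n})\to0$. Fix computable rationals $\hat\mu(\sigma)$ with $\mu(\sigma)\le\hat\mu(\sigma)\le\mu(\sigma)+2^{-|\sigma|}$.

After passing to a computable subsequence of the $M_s$, we can compute strings $x_s\succ\sigma_0$ of strictly increasing lengths such that
$$\hat\mu(x_s)<4^{-s},\qquad M_s(x_s)>0,\qquad\sum_{\sigma_0\prec y\preceq x_s}\frac{M_s(y')}{M_s(y)}<\frac13.\tag{11}$$
The searches end because long prefixes of $X$ qualify at late stages. Beyond $\sigma_0$, the string $x_s$ always takes the $M_s$-heavier child. Hence $x_s\to X$.

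*Step 1: the changes have finite cost.* If $x_s\not\preceq x_{s+1}$, let $y$ be the shortest prefix of $x_s$ that is not a prefix of $x_{s+1}$. We say that a change of cost $\kappa_s=M_s(y)$ occurs at the parent of $y$. Otherwise let $\kappa_s=0$. We claim that $\sum_s\kappa_s\le1$.

After a change at τ with cost $\kappa_s$, both children of τ have $M_{s+1}$-mass at least $\kappa_s$. By (11), one of them has mass greater than $3\kappa_s$. The next change at τ leaves the heavier child, so it costs more than $3\kappa_s$. Thus the changes at τ with $s<t$ have total cost at most
$$\tfrac32\min\{M_t(\tau0),M_t(\tau1)\}.$$

Fix $T$. For $\sigma\succeq\sigma_0$, let $G(\sigma)$ be the total cost of the changes with $s<T$ at strings $\tau\succeq\sigma$. If no $x_t$ with $t\le T$ extends σ, then $G(\sigma)=0$. Otherwise let $t\le T$ be the last such index. We prove $G(\sigma)\le M_t(\sigma)$ by downward induction on $|\sigma|$.

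Each change counted in $G(\sigma)$ has $s<t$, so it occurs at a string shorter than $x_t$. That string is either the parent of some $\rho\in S(\sigma,x_t)$, or has such a ρ as a prefix. The induction hypothesis gives $G(\rho)\le M_t(\rho)$. Therefore, by (11),
$$G(\sigma)\le\tfrac52M_t[\sigma,x_t]\le\tfrac56M_t(\sigma).$$
Taking $\sigma=\sigma_0$ proves the claim.

*Step 2: markers.* For $k\le s$, let $x_s(k)$ be the shortest $y\preceq x_s$ with $|y|>k$ and $\hat\mu(y)<4^{-k}$. These prefixes are nondecreasing in $k$. For fixed $k$, they settle on a prefix of $X$.

At stage $s$ we have a finite list of markers. Marker $i$ has a label $k_i\le s$ and a positive rational capacity $\delta_i$. It sits on $x_s(k_i)$ and has value
$$\theta_i=\min\{M_s(x_s(k_i)),\delta_i\}.$$
It is *full* if $\theta_i=\delta_i$. Start with marker 0, of label 0 and capacity 1. Pass to stage $s+1$ as follows.

- If every marked string is a prefix of $x_{s+1}$, append a marker with label $s+1$. Its capacity is half the value of the last marker.
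- Otherwise, take the first marker whose string is not a prefix of $x_{s+1}$, and delete all later markers. If it was full at stage $s$, change its label to $s+1$.

Labels increase along the list. While marker $i+1$ exists, marker $i$ does not move, so $\theta_{i+1}\le\theta_i/2$.

Every marker eventually settles. Indeed, after the earlier markers have settled, marker $i$ is eventually present forever with a fixed capacity. Each change of its label has $\kappa_s\ge\delta_i$, so there are finitely many by Step 1. Its string then settles too.

Let $P(y)$ be the supremum of the values that markers have while sitting on $y$, or 0 if $y$ is never marked. This function is c.e. The markers that leave their strings after stage $s$ have total value at most $2\kappa_s$. The final positions contribute at most $\sum_i2^{-i}=2$. Hence $\sum_yP(y)\le4$, and
$$x\mapsto\tfrac14\sum_{y:\,x\preceq y'}P(y)$$
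is a c.e. semi-measure. So $M(y')\ge cP(y)$ for some constant $c>0$.

If a marker is never full on its final string $X_{\le n}$, then $P(X_{\le n})\ge M(X_{\le n})$, so $r_n(M,X)\ge c$. Since $r_n\to0$, all but finitely many markers are eventually full.

*Step 3: guessing prefixes.* Let $y_k=x_s(k)$, where $s\ge k$ is the first stage at which no marker with label $k$ is present and not full. By Step 2, this search ends for all $k$ from some $k^*$ on.

Suppose that $k\ge k^*$ is the final label of a marker. That marker carries the label from stage $k$ on, so $y_k$ is its string when it first becomes full with this label. If this string were later abandoned, the marker would be deleted or relabelled. Hence $y_k\prec X$.

There are infinitely many such $k$, and $\mu(y_k)<4^{-k}$. Thus the computable measure $\sum_{k\ge k^*}2^{-k}\mathbf 1_{y_k0^\omega}$ shows that $X$ is not μ-computably random, a contradiction. □

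We next consider the randomness notion. A sequence is *partial computably random* for the fair coin if every partial computable martingale that is defined along it is bounded along it.

**Proposition 4.2.** *If a c.e. semi-measure M is positive along X and $M(X_n|X_{<n})\ge3/4$ for all large n, then X is not partial computably random for the fair coin.*

*Proof.* Start from a sufficiently long prefix of $X$. At the current prefix σ, maintain a positive rational $u<M(\sigma)$. Wait until some child of σ is seen to have mass greater than $3u/4$. Along $X$ this always happens. Bet half of the capital on that child.

If the bet wins, replace $u$ by $3u/4$. If it loses, the correct child has at least three times the mass of the other, so we may replace $u$ by $9u/4$. In both cases the product of $u$ and the capital is multiplied by $9/8$. Since $u<1$, the capital tends to infinity. □

Thus, for the fair coin, computable randomness cannot be replaced by partial computable randomness in Theorem 3.2. We leave open whether it can be so replaced in Theorem 3.1. Martin-Löf randomness is certainly too strong there. Along a Martin-Löf random sequence, $M(X_{\le n})=O(2^{-n})$, while $M(X_{\le n}')\ge c2^{-n}$ for some $c>0$, so the normalized errors stay bounded away from 0.
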